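\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{VP}[theorem]{Verification Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sb}{\mathbb S^{n\times n}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\T}{\mathfrak S}

\begin{document}
\title{Computation and verification of contraction metrics\\ without knowledge of the basin of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Giesl, Hafstein and Mehrabinezhad proved that a contraction metric can be computed by collocation with radial basis functions (RBF) and verified by continuous piecewise affine (CPA) interpolation, provided that the collocation domain lies in the basin of attraction of an exponentially stable equilibrium.

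We remove this proviso by modifying the collocation step: we introduce a cut-off and a shift, and solve several linear systems with the same matrix. Let the vector field be sufficiently smooth and the bounded collocation domain arbitrary. Consider a compact set on which the cut-off equals one, and each of whose points either converges to an exponentially stable equilibrium or leaves the support of the cut-off. We prove that the verification succeeds on this set for all fine enough collocation sets and shape-regular triangulations, with a suitable number of solves. Vector fields of class $C^3$ are covered in every dimension after smoothing. Consequently, with a suitable cut-off, the method certifies a contraction metric on every compact set that carries one, and it exceeds every rate that some metric exceeds there.

Some modification is necessary. For the time-reversed van der Pol system and dense quasi-uniform points in a domain containing the limit cycle and its interior, the original scheme fails on a fixed compact subset of the basin.
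\end{abstract}

\section{Introduction}
We study the autonomous ordinary differential equation
\begin{equation}\label{ode}
\dot x=f(x),\qquad x\in\R^n,
\end{equation}
where $f$ is at least $C^3$, and write $\varphi_t$ for its flow. An equilibrium $x_0$ is exponentially stable if and only if all eigenvalues of $Df(x_0)$ have negative real part. Its basin of attraction $\cA(x_0)$ is the open set of all $x$ with $\varphi_tx\to x_0$ as $t\to\infty$.

Subsets of the basin can be found with a Lyapunov function or with a contraction metric, that is, a Riemannian metric in which neighbouring solutions approach each other \cite{Kr,LS}. The second tool does not require the position of the equilibrium. Existence theorems inside a basin, including nearly optimal rates, are due to Giesl \cite{G15}. Metrics have been computed by sums of squares \cite{APS}, by semidefinite optimization over CPA functions \cite{GH13}, and by RBF collocation of a matrix-valued PDE \cite{GW18,GW19}.

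Following an approach for Lyapunov functions \cite{GH15}, Giesl, Hafstein and Mehrabinezhad \cite{GHM} interpolate the RBF approximation by a CPA function and check finitely many matrix inequalities. Their main result \cite[Theorem 4.12]{GHM} says that this check succeeds on a compact set $\widetilde K$ for all fine enough discretizations. It assumes that
\begin{equation}\label{old}
\widetilde K\subset\cD\subset\overline{\cD}\subset\Omega\subset\cA(x_0),
\end{equation}
where $\cD$ is positively invariant and $\Omega$ is the domain filled by the collocation points. So the guarantee applies only when the points have been placed inside the basin that one wants to determine.

The same authors later replaced collocation by numerical integration of trajectories \cite{GHM23,GHM24}. That method needs no collocation domain, and its guarantee concerns compact subsets of a basin. Neural contraction metrics with formal verification are studied in \cite{FL,Pr}. The procedure in \cite{Pr} works on a prescribed compact domain, and its termination is proved conditionally, for an idealized learner.

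In this paper we keep the kernels and the verification problem of \cite{GHM}, adding an optional rate $\mu\ge0$, and change the collocation step. We damp the PDE near the boundary of $\Omega$ and apply finitely many implicit Euler steps in an artificial time. All steps share one positive definite matrix, of the same size as in \cite{GHM}. The results are as follows.
\begin{enumerate}
\item Assumption \eqref{old} is removed (Theorem \ref{main}). The domain may contain several stable equilibria, saddles, periodic orbits or chaotic sets. Away from the damping layer, one computation serves all basins at once, as well as all points that leave the domain. The verification succeeds on each compact set of such points once the discretization is fine enough.
\item The method is complete (Corollary \ref{complete}). With a suitable cut-off, it certifies contraction faster than $\mu$ on a compact set if and only if some locally Lipschitz Riemannian metric has this property. We also characterize these sets dynamically. They need not lie in any basin.
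\item Every Wendland function with smoothness index $k\ge1$ is allowed, where \cite{GHM} needs $k\ge2$ for odd $n$ and $k\ge3$ for even $n$. For a given kernel we require the same smoothness of $f$ as \cite{GHM}, or only $f\in C^3$ if the collocation uses a smoothed vector field (Corollary \ref{C3}).
\item The original scheme does not have the first property (Theorem \ref{fail}). It can fail in every dimension, and it fails for the van der Pol example of \cite{GHM} when quasi-uniform points fill a domain containing the closure of the basin.
\end{enumerate}

Several ingredients are known. Time changes and the resolvent formula for implicit Euler steps are classical, and the integral in Theorem \ref{exist} is a damped version of the one in \cite{G15,GW19}. For scalar Zubov functions, stopped flows and iterates of approximate Koopman-type operators appear in \cite{MZL,Ta}. Repeated RBF collocation is used for complete Lyapunov functions in \cite{AGH}.

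Section \ref{sec2} identifies the obstruction to contraction and constructs a metric away from it. Section \ref{sec3} introduces the iterated collocation and estimates its error. Section \ref{sec4} treats the CPA verification and contains the main theorem. Section \ref{sec5} states the algorithm and compares the two schemes on examples.

\section{Preliminaries}\label{sec2}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\Sb$ for the symmetric matrices and $\preceq$ for their usual order. The norm $\|U\|_{C^j(K)}$ is the sum of the suprema over $K$ of the partial derivatives of order at most $j$. The letter $c$ denotes positive constants that may change from line to line. Our statements involve $f$ only on a bounded set, so in the proofs we may assume that $f$ has compact support.

\begin{definition}[Contraction metric]
A Riemannian metric is a locally Lipschitz function $U$ from an open subset of $\R^n$ to the positive definite matrices in $\Sb$. For $\mu\ge0$ put
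\[
F(U)=Df^TU+UDf+U'_+,\qquad F_\mu(U)=F(U)+2\mu U,
\]
where $U'_+(x)=\limsup_{t\to0^+}(U(\varphi_tx)-U(x))/t$ entrywise, so that $U'_+=f\cdot\nabla U$ for $U\in C^1$. The metric \emph{contracts faster than $\mu$} on a compact set $K$ if $F(U)\preceq-2\mu'U$ on $K$ for some $\mu'>\mu$. For $\mu=0$ it is called a contraction metric on $K$.
\end{definition}

A nonempty, compact, connected, positively invariant set with a contraction metric lies in the basin of an exponentially stable equilibrium \cite[Theorem 2.6]{GHM}. We do not assume positive invariance below.

\begin{definition}[Exceptional set]
An equilibrium $x_0$ is \emph{$\mu$-stable} if all eigenvalues of $Df(x_0)$ have real part less than $-\mu$. For compact $K$, let $\cN_\mu(K)$ be the set of points whose forward orbit stays in $K$ and does not converge to a $\mu$-stable equilibrium.
\end{definition}

Since basins are open, $\cN_\mu(K)$ is compact.

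\begin{lemma}[Obstruction to contraction]\label{obst}
Let $K$ be compact.
\begin{enumerate}
\item[(a)] If some Riemannian metric contracts faster than $\mu$ on $K$, then $\cN_\mu(K)=\emptyset$.
\item[(b)] If $\cN_\mu(K)=\emptyset$, then $\cN_\mu(Z)=\emptyset$ for all compact $Z$ in some neighbourhood of $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the forward orbit of $x$ stay in $K$. Krasovskii's function $v(t)=(f^TUf)(\varphi_tx)$ is locally Lipschitz, and $\dot v=(f^TF(U)f)(\varphi_tx)\le-2\mu'v$ almost everywhere. Thus $|f(\varphi_tx)|$ decays exponentially, and $\varphi_tx$ converges to an equilibrium $x_0\in K$. There $U'_+=0$, so $Df^TU+UDf\preceq-2\mu'U$ at $x_0$. Hence $x_0$ is $\mu$-stable.

(b) Otherwise there are points $x_j$, in no basin of a $\mu$-stable equilibrium, whose forward orbits stay within distance $1/j$ of $K$. Any accumulation point lies in $\cN_\mu(K)$.
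\end{proof}

\begin{definition}[Damped operator]\label{damped}
Fix $\mu\ge0$, a positive definite $C\in\Sb$ and $\chi\in C_c^\infty(\R^n;[0,1])$. Put
\[
Z=\operatorname{supp}\chi,\qquad Z_1=\{\chi=1\},\qquad \cN=\cN_\mu(Z),
\]
\[
b=\chi f,\qquad J=\chi\,(Df+\mu I)-\tfrac12(1-\chi)I,
\]
and for $U\in C^1$ define
\[
LU=b\cdot\nabla U+J^TU+UJ=\chi F_\mu(U)-(1-\chi)U .
\]
\end{definition}

Note that $L=F_\mu$ on $Z_1$. Let $\xi_t$ be the flow of $b$. It fixes every point outside $Z$, so $Z$ is invariant. Let $Y(t,x)$ solve $\partial_tY=J(\xi_tx)Y$, $Y(0,x)=I$, and set
\[
T_tU(x)=Y(t,x)^TU(\xi_tx)Y(t,x).
\]
Then
\begin{equation}\label{semi}
T_{t+u}=T_tT_u,\qquad \partial_tT_tU=T_tLU\quad\text{for }U\in C^1.
\end{equation}

The flow $\xi_t$ has many degenerate equilibria. The next lemma shows that they produce only polynomial growth of derivatives, which the damping absorbs.

\begin{lemma}[Decay away from the exceptional set]\label{decay}
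Let $f\in C^{s+1}$, $s\ge1$, and let $K\subset\R^n\setminus\cN$ be compact. There are $a,c>0$ such that
\[
\|Y(t,x)\|^2+\sum_{|\alpha|\le s}\|\partial_x^\alpha T_t(\chi C)(x)\|\le ce^{-at}\qquad(x\in K,\ t\ge0).
\]
\end{lemma}

\begin{proof}
Put $g(u,x)=\chi(\varphi_ux)$ and $H(u,x)=e^{\mu u}D\varphi_u(x)$. Let $\theta=\theta(t,x)$ solve $\partial_t\theta=g(\theta,x)$, $\theta(0,x)=0$. Then $0\le\theta\le t$, and differentiation in $t$ shows that
\begin{equation}\label{time}
\xi_tx=\varphi_\theta x,\qquad Y(t,x)=e^{-(t-\theta)/2}H(\theta,x).
\end{equation}
It suffices to treat a small closed ball $V$ about a point $x_*\notin\cN$.

\emph{Step 1.} We find $a\in(0,\frac12]$ and an interval containing all values $\theta(t,x)$, $t\ge0$, $x\in V$, such that for $u$ in this interval and $x\in V$ the derivatives of order at most $s$ of $g$ are bounded and those of $H$ are $O(e^{-au})$.

Suppose that $\varphi_{u_0}x_*\notin Z$ for some $u_0\ge0$. Then $g(u_0,\cdot)=0$ on a small ball $V$, so $\theta\in[0,u_0]$, and the claim follows by compactness.

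Otherwise $x_*\in\cA(x_0)$ for a $\mu$-stable $x_0$. Take $V\subset\cA(x_0)$ and $a\in(0,\frac12]$ such that $x_0$ is $\mu'$-stable for $\mu'=\mu+a$. In a suitable inner product we have $\langle Df(y)v,v\rangle\le-\mu'\langle v,v\rangle$ for all $y$ near $x_0$, and $\varphi_uV$ stays in this neighbourhood after a bounded time. So the transition matrix of the variational equation from time $u'\ge0$ to time $u\ge u'$ is $O(e^{-\mu'(u-u')})$, uniformly on $V$.

For $2\le|\alpha|\le s+1$, the derivative $\partial_x^\alpha\varphi_u$ solves the variational equation with an inhomogeneity consisting of products of at least two lower $x$-derivatives, with bounded coefficients. By induction and variation of constants, $\partial_x^\alpha\varphi_u=O(e^{-\mu'u})$ for $1\le|\alpha|\le s+1$. By $\partial_u\varphi_u=f(\varphi_u)$, the same bound holds for mixed derivatives containing an $x$-derivative, and the pure $u$-derivatives are bounded. This proves the claim.

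\emph{Step 2.} We show that the $x$-derivatives of $\theta$ grow at most polynomially in $t$. Since $\chi\ge0$ has bounded second derivatives, Taylor's formula gives $|\nabla\chi|^2\le c\chi$. Put $\gamma(t)=g(\theta,x)$ and $\omega(t)=\partial_ug(\theta,x)$. Then $\dot\gamma=\omega\gamma$ and $|\omega|\le c\sqrt\gamma$. If $\gamma(0)=0$, then $\omega\equiv0$. Otherwise $\gamma>0$ and $\gamma^{-1/2}$ has a uniformly bounded derivative. Since $\gamma\le1$, we get
\[
\exp\int_{t'}^t\omega=\Big(\gamma(t)^{1/2}\gamma(t')^{-1/2}\Big)^2\le\big(1+c(t-t')\big)^2\qquad(0\le t'\le t).
\]
For $1\le|\alpha|\le s$, the function $z=\partial_x^\alpha\theta$ solves $\dot z=\omega z+r$, $z(0)=0$, where $r$ is a polynomial in lower derivatives of $\theta$ with bounded coefficients. Induction gives polynomial bounds, uniformly on $V$.

\emph{Step 3.} By \eqref{time} and the chain rule, $\|\partial_x^\alpha Y\|$ is at most a polynomial in $t$ times $e^{-(t-\theta)/2-a\theta}\le e^{-at}$ for $|\alpha|\le s$. As $T_t(\chi C)=g(\theta,x)Y^TCY$, the lemma follows.
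\end{proof}

\begin{theorem}[Existence of the metric]\label{exist}
Let $f\in C^{s+1}$, $s\ge1$. The function
\[
M(x)=\int_0^\infty T_t(\chi C)(x)\,dt
\]
is $C^s$ on $\R^n\setminus\cN$ and satisfies $LM=-\chi C$ there. It is positive definite where $\chi>0$ and vanishes outside $Z$. In particular, $F_\mu(M)=-C$ on $Z_1\setminus\cN$.
\end{theorem}

\begin{proof}
Smoothness follows from Lemma \ref{decay}. The integrand is positive semidefinite, equals $\chi(x)C$ at $t=0$, and vanishes for $x\notin Z$. For small $u\ge0$ we have $T_uM(x)=\int_u^\infty T_t(\chi C)(x)\,dt$. Differentiate at $u=0$ and use \eqref{semi}.
\end{proof}

\section{First Approximation using Iterated RBF Collocation}\label{sec3}
The function $M$ may be unbounded near $\cN$, and $\cN$ is unknown. We therefore approximate $M$ by solutions of shifted equations, which are regular on all of $\R^n$.

Fix an integer $k\ge1$ and put
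\[
\sigma=k+\tfrac{n+1}2,\qquad s=\lceil\sigma\rceil,\qquad p=\sigma-1-\tfrac n2=k-\tfrac12 .
\]
Unless stated otherwise, $f\in C^{s+1}$ from now on. Let $\Psi(x,y)=\psi_{l,k}(c_\psi|x-y|)$, with $l=\lfloor n/2\rfloor+k+1$ and fixed $c_\psi>0$, be the Wendland kernel. Its reproducing kernel Hilbert space on $\R^n$ is $H^\sigma(\R^n)$ with an equivalent norm \cite[Theorem 10.35]{We}. Let $\cH$ be the space of $\Sb$-valued functions with entries in this space, the squared norm being the sum of the squared norms of the entries. By Sobolev's theorem,
\begin{equation}\label{sob}
\|U\|_{C^{1,1/2}(\R^n)}\le c\|U\|_\cH .
\end{equation}
The operator $L:\cH\to H^{\sigma-1}(\R^n;\Sb)$ is bounded, since $b$ and $J$ have bounded derivatives up to order $s$.

Choose positive numbers $\beta_0\ge\sup\|J\|$ and $\beta_1\ge\sup\|Db\|$, and a shift
\begin{equation}\label{shift}
\lambda>2\beta_0+(\sigma+n/2)\beta_1 .
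\end{equation}
This choice requires only bounds for $f$ and $Df$ on $Z$.

\begin{lemma}[Shifted equation]\label{res}
The formula $RG=\int_0^\infty e^{-\lambda t}T_tG\,dt$ defines a bounded operator on $\cH$ with $(\lambda-L)RG=G$. Moreover,
\begin{equation}\label{max}
\|U\|_{C^0(Z)}\le(\lambda-2\beta_0)^{-1}\|(\lambda-L)U\|_{C^0(Z)}\qquad(U\in\cH).
\end{equation}
\end{lemma}

\begin{proof}
Differentiate the equations for $\xi_t$ and $Y$ with respect to $x$. Induction and Gronwall's inequality give
\begin{equation}\label{gron}
|\partial^\alpha\xi_t|\le ce^{|\alpha|\beta_1t}\quad(1\le|\alpha|\le s),\qquad
\|\partial^\alpha Y\|\le ce^{(\beta_0+|\alpha|\beta_1)t}\quad(|\alpha|\le s).
\end{equation}
Also $\|Y\|\le e^{\beta_0t}$ and $\det D\xi_t\ge e^{-n\beta_1t}$. By the chain rule and a change of variables,
\[
\|T_tG\|_{H^j}\le ce^{(2\beta_0+(j+n/2)\beta_1)t}\|G\|_{H^j}
\]
for $j=0$ and $j=s$, and by interpolation for $j=\sigma$. The map $t\mapsto T_tG$ is continuous in $L^2$, hence weakly continuous in $\cH$. By \eqref{shift} the integral converges in $\cH$ and $R$ is bounded. Differentiating $T_uRG=e^{\lambda u}\int_u^\infty e^{-\lambda t}T_tG\,dt$ pointwise at $u=0$ gives $LRG=\lambda RG-G$.

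By \eqref{semi}, $U(x)=\int_0^\infty e^{-\lambda t}T_t(\lambda-L)U(x)\,dt$. Since $Z$ is invariant, \eqref{max} follows.
\end{proof}

Let $\Omega\supset Z$ be any bounded open set. For a finite set $X=\{x_1,\dots,x_N\}\subset\Omega$, let $h_X=\sup_{x\in\Omega}\min_i|x-x_i|$ be its fill distance.

\begin{definition}[Iterated optimal recovery]\label{iter}
Put $S_0=0$. For $m\ge1$, let $S_m$ be the element of $\cH$ of least norm with
\begin{equation}\label{coll}
(\lambda-L)S_m(x_i)=\lambda S_{m-1}(x_i)+\chi(x_i)C,\qquad i=1,\dots,N.
\end{equation}
\end{definition}

The left-hand sides define $Nn(n+1)/2$ continuous functionals on $\cH$. They are linearly independent, because $(\lambda-L)RG=G$ takes arbitrary values on $X$. So $S_m$ exists, is unique, and is found from a linear system whose positive definite Gram matrix does not depend on $m$. This remains true if $X$ contains equilibria.

The exact counterpart of \eqref{coll} is $M_0=0$, $M_m=R(\lambda M_{m-1}+\chi C)$. By \eqref{semi} we have $R^{j+1}=\int_0^\infty\frac{t^j}{j!}e^{-\lambda t}T_t\,dt$, and therefore
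\begin{equation}\label{Mm}
M_m=\sum_{j=0}^{m-1}\lambda^jR^{j+1}(\chi C)=\int_0^\infty w_m(t)\,T_t(\chi C)\,dt,\qquad
w_m(t)=e^{-\lambda t}\sum_{j=0}^{m-1}\frac{(\lambda t)^j}{j!}.
\end{equation}
For compact $K\subset\R^n\setminus\cN$, Lemma \ref{decay} yields
\begin{equation}\label{trunc}
\|M_m-M\|_{C^1(K)}\le c\int_0^\infty(1-w_m(t))e^{-at}\,dt=\frac ca\,q^m,\qquad q=\frac{\lambda}{\lambda+a}<1 .
\end{equation}

We need a local form of the estimates for functions with scattered zeros of Narcowich, Ward and Wendland \cite{NWW}, and include a proof. Let $|u|_{\sigma-1,V}$ be the top-order Sobolev--Slobodeckij seminorm of $H^{\sigma-1}(V)$, and let $[u]_V$ be the H\"older seminorm with exponent $\frac12$.

\begin{lemma}[Scattered zeros]\label{zeros}
There are $\kappa\ge4$ and $c$, depending only on $n$ and $\sigma$, with the following property. If $V\subset\Omega$ is an open ball of radius $\kappa h_X$ and $u\in H^{\sigma-1}(V)$ vanishes on $X\cap V$, then
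\[
\sup_V|u|+h_X^{1/2}[u]_V\le c\,h_X^{p}\,|u|_{\sigma-1,V}.
\]
\end{lemma}

\begin{proof}
Rescale $V$ to the unit ball. Then every point of the concentric ball of radius $\frac12$ is within $1/\kappa$ of a zero of $u$. We claim that, for some $\kappa\ge4$, this implies $\|u\|_{H^{\sigma-1}(V)}\le\kappa|u|_{\sigma-1,V}$.

Otherwise there are such functions $u_\kappa$, $\kappa\to\infty$, with norm one and seminorms tending to zero. By Rellich's theorem a subsequence converges in $H^{s-2}(V)$, hence in $H^{\sigma-1}(V)$, hence uniformly. The limit is a polynomial of norm one that vanishes on a ball, which is impossible. Now use the embedding $H^{\sigma-1}(V)\subset C^{0,1/2}(\overline V)$ and scale back.
\end{proof}

\begin{theorem}[Error estimates for the iteration]\label{err}
There are $\Lambda>1$ and $h_0\in(0,1)$ such that for all $X$ with $h_X\le h_0$ and all $m\ge1$,
\[
\|S_m\|_\cH\le\Lambda^m,\qquad
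\|S_m-M_m\|_{C^0(Z)}\le\Lambda^mh_X^{p},\qquad
\|S_m-M_m\|_{C^1(Z_1)}\le\Lambda^mh_X^{p/3}.
\]
\end{theorem}

\begin{proof}
The function $R(\lambda S_{m-1}+\chi C)$ satisfies \eqref{coll}. By minimality,
\[
\|S_m\|_\cH\le\|R\|\,\big(\lambda\|S_{m-1}\|_\cH+\|\chi C\|_\cH\big).
\]
The same inequality holds for $M_m$. Hence $\|S_m\|_\cH+\|M_m\|_\cH\le\Lambda_0^m$, with $\Lambda_0>1$ independent of $X$.

The residual $r_m=(\lambda-L)S_m-\lambda S_{m-1}-\chi C$ vanishes on $X$ and has $H^{\sigma-1}$-norm at most $c\Lambda_0^m$. For small $h_0$, the balls of radius $\kappa h_X$ centred in $Z$ lie in $\Omega$. So $\|r_m\|_{C^0(Z)}\le c\Lambda_0^mh_X^p$ by Lemma \ref{zeros}. The difference $U_m=S_m-M_m$ solves $(\lambda-L)U_m=\lambda U_{m-1}+r_m$, with $U_0=0$. Induction with \eqref{max} gives $\|U_m\|_{C^0(Z)}\le\Lambda_1^mh_X^p$ for a constant $\Lambda_1$.

The compact set $Z_1$ lies in the interior of $Z$. Comparing derivatives with difference quotients of small step $\delta$ and using \eqref{sob}, we obtain
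\[
\|\partial_iU_m\|_{C^0(Z_1)}\le2\delta^{-1}\Lambda_1^mh_X^p+c\,\delta^{1/2}\Lambda_0^m .
\]
Take $\delta=h_X^{2p/3}$, decreasing $h_0$ if necessary, and choose $\Lambda$ large.
\end{proof}

\section{Second Approximation using CPA Interpolation}\label{sec4}
We recall the verification problem of \cite{GHM}, show that it accepts every function close to $M$ in $C^1$, and then prove the main results.

\begin{definition}[Triangulation and CPA interpolation]
A triangulation $\cT=\{\T_\nu\}$ is a finite family of $n$-simplices, any two of which are disjoint or meet in a common face. Their union is $\cD_\cT$. If $\T_\nu$ has vertices $y_0,\dots,y_n$, let $h_\nu$ be its diameter and $X_\nu$ the matrix with rows $(y_j-y_0)^T$, $1\le j\le n$. We call $\cT$ \emph{$(h,d)$-bounded} if $h_\nu<h$ and $h_\nu\|X_\nu^{-1}\|_1\le d$ for all $\nu$. The CPA interpolation $P$ of a function $S$ agrees with $S$ at the vertices and is affine on each simplex. The gradient of $P_{ij}$ on $\T_\nu$ is denoted by $w^\nu_{ij}$.
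\end{definition}

\begin{VP}\label{VP}
Let $f\in C^3$, $\mu\ge0$ and $\epsilon_0>0$. Let $B_\nu$ and $B_{3,\nu}$ bound the moduli of all second and all third partial derivatives, respectively, of the components of $f$ on $\T_\nu$. Put
\begin{align*}
A_\nu(x)&=P(x)Df(x)+Df(x)^TP(x)+\big(w_{ij}^\nu\cdot f(x)\big)_{ij},\\
E_\nu&=n^2(1+4\sqrt n)B_\nu D_\nu+2n^3B_{3,\nu}C_\nu .
\end{align*}
The constraints, for every simplex $\T_\nu$, each of its vertices $y$ and all $i,j$, are:
\begin{enumerate}
\item $P(y)\succeq\epsilon_0I$;
\item $P(y)\preceq C_\nu I$;
\item $\|w^\nu_{ij}\|_1\le D_\nu$;
\item $A_\nu(y)+2\mu P(y)+h_\nu^2E_\nu I\preceq-\epsilon_0I$.
\end{enumerate}
We say that $S$ \emph{passes on $\cT$} if its CPA interpolation satisfies these constraints with the least $C_\nu,D_\nu\ge0$ allowed by 2 and 3.
\end{VP}

For $\mu=0$ this is \cite[Verification Problem 4.6]{GHM}. As there, we fix $d$ and assume that $B_\nu\le B^*$ and $B_{3,\nu}\le B_3^*$ for fixed $B^*,B_3^*$. The thresholds below may depend on these three constants.

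\begin{lemma}[CPA contraction metric]\label{sound}
If $S$ passes on $\cT$, then $P$ is a Riemannian metric that contracts faster than $\mu$ on every compact subset of $\cD_\cT^\circ$.
\end{lemma}

\begin{proof}
By convexity, $\epsilon_0I\preceq P\preceq(\max_\nu C_\nu)I$. In particular the constraints also hold with $\mu=0$, so we may use two facts from \cite[Remark 4.4 and Lemma 4.8]{GHM}; the second is due to \cite[Lemma 4.9]{HK}. Each $x\in\cD_\cT^\circ$ lies in a simplex $\T_\nu$ with $F(P)(x)=A_\nu(x)$. If $x=\sum_jt_jy_j$ is a convex combination of its vertices, then $A_\nu(x)\preceq\sum_jt_jA_\nu(y_j)+h_\nu^2E_\nu I$. Adding $2\mu P(x)=2\mu\sum_jt_jP(y_j)$ gives $F_\mu(P)(x)\preceq-\epsilon_0I\preceq-(\epsilon_0/\max_\nu C_\nu)P(x)$.
\end{proof}

\begin{lemma}[Criterion for passing]\label{crit}
If $S\in C^1$ and $\cT$ is $(h,d)$-bounded, then
\begin{equation}\label{grad}
\|w_{ij}^\nu-v\|_1\le nd\max_{\T_\nu}|\nabla S_{ij}-v|\qquad\text{for all }v\in\R^n.
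\end{equation}
Let $f\in C^3$, and let $U$ be $C^1$ near a compact set $K$, with $U\succeq2\epsilon_0I$ and $F_\mu(U)\preceq-2\epsilon_0I$ on $K$. Then there are $\delta,h^*>0$ such that every $S\in C^1(\R^n;\Sb)$ with $\|S-U\|_{C^1(K)}\le\delta$ passes on every $(h^*,d)$-bounded triangulation with $\cD_\cT\subset K$.
\end{lemma}

\begin{proof}
The entries of $X_\nu(w^\nu_{ij}-v)$ are $S_{ij}(y_r)-S_{ij}(y_0)-v\cdot(y_r-y_0)$, $1\le r\le n$. Each has modulus at most $h_\nu\max_{\T_\nu}|\nabla S_{ij}-v|$, which gives \eqref{grad}.

Let $\delta\le1$. Taking $v=0$ shows that $D_\nu$ is uniformly bounded. So are $C_\nu$ and $E_\nu$. Taking $v=\nabla U_{ij}(y)$ at a vertex $y$ shows that the left-hand side of Constraint 4 differs from $F_\mu(U)(y)$ by at most $c(\delta+\omega(h)+h^2)$, where $\omega$ is a modulus of continuity of $\nabla U$ on $K$. Also $\|P(y)-U(y)\|\le\delta$. Both errors are at most $\epsilon_0$ for small $\delta$ and $h$.
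\end{proof}

By \eqref{Mm}, $M_1$ is continuous and positive definite on $Z_1$. Fix $\epsilon_0>0$ such that
\begin{equation}\label{eps}
M_1\succeq2\epsilon_0I\ \text{ on }Z_1,\qquad C\succeq2\epsilon_0I .
\end{equation}
Since $w_1\le w_m\le1$, we also have $M_m\succeq2\epsilon_0I$ on $Z_1$ and $M\succeq2\epsilon_0I$ on $Z_1\setminus\cN$.

\begin{theorem}[RBF-CPA contraction metric on an arbitrary domain]\label{main}
Let $k\ge1$, $\sigma=k+\frac{n+1}2$, $f\in C^{\lceil\sigma\rceil+1}(\R^n;\R^n)$ and $\mu\ge0$, and let $C\in\Sb$ be positive definite. Let $\Omega$ be any bounded open set and $\chi\in C_c^\infty(\Omega;[0,1])$. Choose $\lambda$ and $\epsilon_0$ as in \eqref{shift} and \eqref{eps}. Then there is $c_0>0$ with the following property.

For every compact set
\[
K\subset\{\chi=1\}\setminus\cN_\mu(\operatorname{supp}\chi)
\]
there are $m^*,h_X^*,h^*>0$ such that, whenever
\[
h_X\le h_X^*\qquad\text{and}\qquad m^*\le m\le c_0\log(1/h_X),
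\]
the function $S_m$ passes on every $(h^*,d)$-bounded triangulation $\cT$ with $\cD_\cT\subset K$. Its CPA interpolation contracts faster than $\mu$ on every compact subset of $\cD_\cT^\circ$. Moreover, there are $c>0$ and $q\in(0,1)$, independent of $X$ and $m$, such that
\begin{equation}\label{total}
\|S_m-M\|_{C^1(K)}\le c\,q^m+h_X^{(2k-1)/12}.
\end{equation}
\end{theorem}

\begin{proof}
Put $c_0=p/(6\log\Lambda)$. If $h_X\le h_0$ and $m\le c_0\log(1/h_X)$, then $\Lambda^mh_X^{p/3}\le h_X^{p/6}$. So Theorem \ref{err} and \eqref{trunc} give \eqref{total}. By Theorem \ref{exist} and \eqref{eps}, Lemma \ref{crit} applies to $U=M$ on $K$ and provides $\delta$ and $h^*$. Choose $m^*\ge1$ and $h_X^*\le h_0$ so that each term in \eqref{total} is at most $\delta/2$. Then $S_m$ passes, and Lemma \ref{sound} completes the proof.
\end{proof}

The choice $m=\lceil\sqrt{\log(1/h_X)}\,\rceil$ is admissible for every $K$ once $h_X$ is small. With it, the computed function depends neither on $K$ nor on any knowledge of $\cN$. The excluded points are real obstructions: by Lemma \ref{obst}(a), no metric contracts faster than $\mu$ on the closure of the forward orbit of a point of $\cN$.

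The next result says how fast the verified region grows under refinement.

\begin{theorem}[Growth of the verified region]\label{growth}
In the setting of Theorem \ref{main}, let $K_0\subset\R^n\setminus\cN$ be compact. There are $c_1,c_2,\eta_0>0$ such that the following holds for $h_X\le\eta\le\eta_0$ and $m=\lfloor c_1\log(1/\eta)\rfloor$. The function $S_m$ passes on every $(\eta,d)$-bounded triangulation with $\cD_\cT\subset Z_1$, each of whose vertices $y$ satisfies $\xi_\tau y\in K_0$ for some $\tau\in[0,c_2\log(1/\eta)]$.
\end{theorem}

\begin{proof}
Take $a$ and $q$ from Lemma \ref{decay} and \eqref{trunc} for $K_0$, and put
\[
c_1=\frac1{12\log\Lambda},\qquad c_2=\frac{c_1\log(1/q)}{2(2\beta_0+a)}.
\]
Splitting the orbit of a vertex $y$ at time $\tau$ gives $\|Y(t,y)\|^2\le ce^{(2\beta_0+a)\tau}e^{-at}$ for all $t\ge0$. By \eqref{Mm}, $LM_m+\chi C=\lambda(M_m-M_{m-1})=(\lambda R)^m(\chi C)$. Hence
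\[
\|F_\mu(M_m)(y)+C\|\le ce^{(2\beta_0+a)\tau}q^m\le c\,\eta^{c_1\log(1/q)/2}.
\]
Now use Theorem \ref{err}, \eqref{sob}, and \eqref{grad} with $v=\nabla(S_m)_{ij}(y)$ and with $v=0$. The left-hand side of Constraint 4 differs from $F_\mu(M_m)(y)$ by at most $c\Lambda^m(\eta^{p/3}+\eta^{1/2}+\eta^2)\le c\eta^{1/12}$. The same bound holds for $\|S_m(y)-M_m(y)\|$. By \eqref{eps}, all constraints hold for small $\eta$.
\end{proof}

If the exceptional set is empty, neither the shift nor the iteration is needed.

\begin{theorem}[A single solve]\label{single}
Let $k\ge1$, $f\in C^{s+1}$ and $\cN=\emptyset$; here we do not require $Z\subset\Omega$. Let $\cD$ be open and positively invariant under $\xi_t$, with $\overline\cD\subset\Omega$. Let $S\in\cH$ have least norm subject to $LS=-\chi C$ on $X$. Then $\|S-M\|_{C^0(\overline\cD)}\le ch_X^p$ for small $h_X$.

If $C\succeq2\epsilon_0I$ and $M\succeq2\epsilon_0I$ on $K=\overline\cD\cap Z_1$, then there are $h_X^*,h^*>0$ such that, for $h_X\le h_X^*$, $S$ passes on every $(h^*,d)$-bounded triangulation with $\cD_\cT\subset K$.
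\end{theorem}

\begin{proof}
By Theorem \ref{exist}, $M$ is $C^s$ with compact support. So $M\in\cH$, the function $S$ exists, and $\|S\|_\cH\le\|M\|_\cH$. By Lemma \ref{zeros}, $r=L(S-M)$ is $O(h_X^p)$ on $\overline\cD$. By \eqref{semi} and Lemma \ref{decay}, $S-M=-\int_0^\infty T_tr\,dt=O(h_X^p)$ on $\overline\cD$.

By \eqref{sob}, the functions $S-M$ form a relatively compact set in $C^1_{\rm loc}(\R^n)$. Every limit as $h_X\to0$ vanishes on $\cD$, so its gradient vanishes on $\overline\cD$. Thus $\|S-M\|_{C^1(\overline\cD)}\to0$, and Lemma \ref{crit} applies.
\end{proof}

If $\mu=0$ and $\cN_0(\overline\Omega)=\emptyset$, Lemma \ref{obst}(b) provides a cut-off with $\chi=1$ on $\overline\Omega$ and $\cN=\emptyset$. Then $S$ is exactly the optimal recovery of \cite{GHM}. This covers the case $\overline\Omega\subset\cA(x_0)$, which is implicit in the definition of the constants of \cite[Theorem 4.12]{GHM}. So that theorem is a special case of Theorem \ref{single}, and it holds for all $k\ge1$.

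\begin{corollary}[$C^3$ vector fields]\label{C3}
In the setting of Theorem \ref{main}, assume only $f\in C^3$. For each $K$ as there, there are $m^*,h^*>0$ such that for each $m\ge m^*$ there is $\eta>0$ with the following property. Let $\tilde f\in C^\infty$ satisfy $\|\tilde f-f\|_{C^2(Z)}\le\eta$, and let $\tilde S_m$ be computed with $\tilde f$ in place of $f$. If $h_X$ is small enough, depending on $m$ and $\tilde f$, then $\tilde S_m$ passes Verification Problem \ref{VP} for $f$ on every $(h^*,d)$-bounded triangulation with $\cD_\cT\subset K$.
\end{corollary}

\begin{proof}
Define $M_m$ by the integral in \eqref{Mm}. Lemma \ref{decay} and Theorem \ref{exist} hold for $f\in C^3$, and hence so does \eqref{trunc}. Take $\delta$ and $h^*$ from Lemma \ref{crit} for $U=M$, and $m^*$ such that $\|M_m-M\|_{C^1(K)}\le\delta/3$ for $m\ge m^*$.

Fix such an $m$, and mark the objects belonging to $\tilde f$ with a tilde. Enlarge $\beta_0,\beta_1$ slightly, keeping \eqref{shift}, so that they are valid for $\tilde f$ when $\eta$ is small. The bounds \eqref{gron} with $|\alpha|\le1$ involve only two derivatives of $\tilde f$. So $\|\tilde T_t(\chi C)\|_{C^1(K)}\le ce^{(2\beta_0+\beta_1)t}$ uniformly for small $\eta$, and likewise for $f$ itself. This bound is integrable against $w_m$.

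By continuous dependence of solutions and their first variations on the equation, $\tilde T_t(\chi C)\to T_t(\chi C)$ in $C^1(K)$ for each $t$ as $\eta\to0$. By dominated convergence, $\|\tilde M_m-M_m\|_{C^1(K)}\le\delta/3$ for small $\eta$. Finally, Theorem \ref{err} for $\tilde f$ gives $\|\tilde S_m-\tilde M_m\|_{C^1(K)}\le\delta/3$ for small $h_X$.
\end{proof}

To cover a given compact set $\widetilde K$, take all simplices of a scaled standard triangulation of $\R^n$ that meet $\widetilde K$. Their union contains $\widetilde K$ in its interior and shrinks to $\widetilde K$ with the scale. These triangulations are $(h,d)$-bounded with $h\to0$ and a fixed $d=d(n)$; see \cite[Remark 4.11]{GHM}.

\begin{corollary}[Completeness]\label{complete}
Let $f\in C^3$, $\mu\ge0$ and $k\ge1$, and let $\widetilde K\subset\R^n$ be nonempty and compact. The following are equivalent.
\begin{enumerate}
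\item[(i)] Some Riemannian metric contracts faster than $\mu$ on $\widetilde K$.
\item[(ii)] Every forward orbit that stays in $\widetilde K$ converges to a $\mu$-stable equilibrium.
\item[(iii)] Let $\chi$ be any cut-off that equals one near $\widetilde K$ and has support sufficiently close to $\widetilde K$. Then, for suitable $m$ and $X$, the iteration yields a function that passes on a triangulation with $\widetilde K\subset\cD_\cT^\circ$. If $f\notin C^{s+1}$, the iteration is run with a smooth approximation as in Corollary \ref{C3}.
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma \ref{obst}(a) shows that (i) implies (ii). Under (ii), Lemma \ref{obst}(b) gives $\cN=\emptyset$, so Theorem \ref{main} or Corollary \ref{C3} applies with $K=Z_1$ and yields (iii). Lemma \ref{sound} shows that (iii) implies (i).
\end{proof}

\section{Examples}\label{sec5}
We first list the steps of the method. We then prove that the original scheme can fail once $\Omega$ extends beyond the basin, and compare both schemes for the van der Pol system. The examples are analytical.

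\subsection{The Method}
Let $k\ge1$, $f\in C^{s+1}$, $\mu\ge0$ and a compact set $\widetilde K$ be given.
\begin{description}
\item[Step 0.] Choose $C$, a bounded open set $\Omega\supset\widetilde K$, a cut-off $\chi$ supported in $\Omega$ and equal to one near $\widetilde K$, and $\lambda$ as in \eqref{shift}.
\item[Step I.] Choose $X\subset\Omega$ with $h_X<1$. The Riesz representers of the functionals in \eqref{coll} give the form of each iterate:
\[
\sum_{i=1}^N\Big[\Psi(x,x_i)\big(\lambda\Gamma_i-J(x_i)\Gamma_i-\Gamma_iJ(x_i)^T\big)-\big(b(x_i)\cdot\nabla_y\Psi(x,x_i)\big)\Gamma_i\Big],\qquad\Gamma_i\in\Sb .
\]
Factorize the Gram matrix once and solve \eqref{coll} successively up to $m=\lceil\sqrt{\log(1/h_X)}\,\rceil$.
\item[Step II.] Interpolate $S_m$ on the simplices of a scaled standard triangulation that meet $\widetilde K$.
\item[Step III.] Check whether Verification Problem \ref{VP} holds for some $\epsilon_0>0$. If not, halve both the fill distance and the scale of the triangulation, and return to Step I.
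\end{description}
By Theorem \ref{main}, this procedure terminates in exact arithmetic whenever $\widetilde K\cap\cN=\emptyset$. For fixed $n$, Step I takes $O(N^3+mN^2)$ operations with dense linear algebra. Since $h_X\ge cN^{-1/n}$, this is $O(N^3)$, as for a single solve.

\subsection{The Original Scheme beyond the Basin}
Call $X$ \emph{$\rho$-uniform} if distinct points of $X$ are at least $2h_X/\rho$ apart. Regular grids in a box have this property with a fixed $\rho$.

\begin{theorem}[Failure of unshifted collocation]\label{fail}
Let $k\ge1$ and $f\in C^{s+1}$, and let $\Omega$ be bounded and open. Assume that each zero of $f$ in $\overline\Omega$ is exponentially stable for $f$ or for $-f$. Let $x_0$ be exponentially stable for $f$, and let $V\subset\cA(x_0)$ be a closed ball such that $\mathcal O=\overline{\bigcup_{t\in\R}\varphi_tV}\subset\Omega$. Assume that for some continuous $e:V\to\R^n\setminus\{0\}$ and some $a,c>0$,
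\begin{equation}\label{back}
|D\varphi_{-t}(x)e(x)|^2\le ce^{-at}\min\{1,\det D\varphi_{-t}(x)\}^{1/2}\qquad(x\in V,\ t\ge0).
\end{equation}
Then for each $\rho\ge1$ there are $h_1>0$ and a compact, positively invariant set $K\subset\cA(x_0)\cap\Omega$ with the following property. For every $\rho$-uniform $X\subset\Omega$ with $h_X\le h_1$, the least-norm solution $S\in\cH$ of $F(S)=-C$ on $X$ exists, and $F(S)$ has a positive eigenvalue at some point of $K$. For each such $X$ and each $d$, Constraint 4 with $\mu=0$ fails on all sufficiently fine $(h,d)$-bounded triangulations that cover $K$.
\end{theorem}

\begin{proof}
Throughout, $h_X$ is small and the constants do not depend on $X$.

\emph{Step 1: a bound for $S$.} The zeros of $f$ in $\overline\Omega$ are isolated, hence finite in number. Apply Theorem \ref{exist} with $\mu=0$ at each of them, using cut-offs with small disjoint supports. At a source, apply it to $-f$ and change the sign. The sum is a function $U_0\in\cH$ with $F(U_0)=-C$ on an open neighbourhood $W$ of these zeros. On $\overline\Omega\setminus W$ we have $|f|\ge c$.

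Let $\delta=h_X/\rho$, and let $\zeta$ be smooth, supported in the open unit ball, and equal to one near $0$. Put
\[
U_1(x)=-\sum_{x_i\notin W}\zeta\Big(\frac{x-x_i}{\delta}\Big)\frac{f(x_i)\cdot(x-x_i)}{|f(x_i)|^2}\,\big(F(U_0)(x_i)+C\big).
\]
There are $O(\delta^{-n})$ summands, their supports are disjoint, and $F(U_0+U_1)=-C$ on $X$. We have $\|U_1\|_{H^j}\le c\delta^{1-j}$ for $j=0$ and $j=s$, and by interpolation for $j=\sigma$. So $S$ exists and $\|S\|_\cH\le ch_X^{1-\sigma}$.

\emph{Step 2: two estimates for $F(S)$.} The residual $r=F(S)+C$ vanishes on $X$. By Step 1, $|r|^2_{\sigma-1,\R^n}\le ch_X^{2-2\sigma}=ch_X^{-n-2p}$. Cover $\mathcal O$ by balls $V_j\subset\Omega$ of radius $\kappa h_X$ with bounded overlap. Lemma \ref{zeros} gives $\int_{\mathcal O}\|r\|^2\le ch_X^{n+2p}\sum_j|r|^2_{\sigma-1,V_j}\le c$. Thus
\begin{equation}\label{L2}
\|F(S)\|_{L^2(\mathcal O)}\le c .
\end{equation}

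Let $V'$ be the ball concentric with $V$ and of half its radius. It contains at least $ch_X^{-n}$ disjoint balls of radius $\kappa h_X$. On at least half of them the seminorm of $r$ is $O(h_X^{-p})$, so its H\"older seminorm is $O(h_X^{-1/2})$ by Lemma \ref{zeros}. Each of these balls has a zero of $r$ within $h_X$ of its centre. Hence $F(S)\preceq-C/2$ on a ball about this zero whose radius is a small fixed multiple of $h_X$. Therefore
\begin{equation}\label{thick}
\operatorname{vol}\{y\in V':F(S)(y)\preceq-C/2\}\ge c>0 .
\end{equation}

\emph{Step 3: a balance along orbits.} For $x\in V$ put $v=D\varphi_t(x)e(x)$ and $Q(t,x)=v^TS(\varphi_tx)v$. Then $\partial_tQ=v^TF(S)(\varphi_tx)v$. Also $Q\to0$ as $t\to\infty$ because $x\in\cA(x_0)$, and as $t\to-\infty$ by \eqref{back}. For $T>0$ the set
\[
K=\{x_0\}\cup\bigcup_{t\ge-T}\varphi_tV
\]
is compact, positively invariant and contained in $\cA(x_0)\cap\Omega$.

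Suppose that $F(S)\preceq0$ on $K$. Fix $t_0>0$ with $V'\subset\varphi_tV$ for $0\le t\le t_0$. On $[0,t_0]\times V$, the vector $v$ is bounded away from zero and $\det D\varphi_t$ is bounded. So \eqref{thick} gives
\[
\int_VQ(-T,x)\,dx=-\int_V\int_{-T}^\infty\partial_tQ\,dt\,dx\ge-\int_0^{t_0}\!\!\int_V\partial_tQ\,dx\,dt\ge c',
\]
with $c'>0$ independent of $T$ and $X$. On the other hand, integrate from $-\infty$. By \eqref{back}, the Cauchy--Schwarz inequality, a change of variables and \eqref{L2},
\[
\int_VQ(-T,x)\,dx\le c\int_T^\infty e^{-at}\int_V\|F(S)(\varphi_{-t}x)\|\,(\det D\varphi_{-t}(x))^{1/2}\,dx\,dt\le c''e^{-aT},
\]
with $c''$ independent of $T$ and $X$. Choosing $T$ with $c''e^{-aT}<c'$ gives a contradiction. So $F(S)(y)$ has a positive eigenvalue for some $y\in K$.

Finally, fix $X$ and $d$. By \eqref{grad}, the matrices $A_\nu$ at the vertices of a simplex containing $y$ tend to $F(S)(y)$ as $h\to0$. Hence Constraint 4 fails for small $h$.
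\end{proof}

The theorem applies in every dimension. Take $\dot x_i=a_i\sin x_i$ with $a_i>0$ and $4a_1>\sum_ia_i$, a closed ball $V\subset(0,\pi)^n$, and $e=(1,0,\dots,0)^T$. On $V$ the matrix $D\varphi_{-t}$ is diagonal with entries comparable to $e^{-a_it}$, so \eqref{back} holds. A small neighbourhood $\Omega$ of $\mathcal O$ has no equilibria in its closure except the source $0$ and the sink $x_0=(\pi,\dots,\pi)$.

\subsection{Van der Pol System}
The first example of \cite{GHM} is
\[
\dot x=-y,\qquad \dot y=x-3(1-x^2)y .
\]
The origin is the only equilibrium, and it is $\mu$-stable for $\mu<(3-\sqrt5)/2$. By Li\'enard's theorem there is exactly one periodic orbit $\Gamma$, and by the Poincar\'e--Bendixson theorem its interior is $\cA(0)$; see \cite{Pe}.

The orbit $\Gamma$ is hyperbolic and repelling. We recall the argument with Cherkas' function $E=x^2+y^2-1$ \cite{Ch}. Since $\dot E=2E\operatorname{div}f-6(1-x^2)^2$, the quantity $E\exp(-2\int_0^t\operatorname{div}f)$ strictly decreases over one period. By Bendixson's criterion, $\Gamma$ has a point with $E>0$. Starting there shows that the time average $\gamma$ of $\operatorname{div}f$ over $\Gamma$ is positive.

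Let $\Omega$ be any bounded open set containing $\cA(0)\cup\Gamma$.

\emph{The original scheme.} Let $V\subset\cA(0)\setminus\{0\}$ be a closed ball. Its backward orbits approach $\Gamma$ exponentially, uniformly and with asymptotic phase. By Liouville's formula, $\Delta(t)=\det D\varphi_t(z)$ is therefore comparable to $e^{\gamma t}$ for $t\le0$ and $z\in V$.

Put $w=(-f_2,f_1)^T/|f|^2$. The solutions of the variational equation with $\det(f(z),v(0))=1$ have the form $v(t)=\alpha(t)f(\varphi_tz)+\Delta(t)w(\varphi_tz)$, where
\[
\dot\alpha=\Delta\,g(\varphi_tz),\qquad g=f\cdot(Df\,w-Dw\,f)/|f|^2 .
\]
The function $g$ is bounded on the backward orbits of $V$. Choose $\alpha(t)=\int_{-\infty}^t\Delta(u)g(\varphi_uz)\,du$ and $e(z)=v(0)$. Then $e$ is continuous and nonzero, and $|v(-t)|\le ce^{-\gamma t}$ for $t\ge0$. So \eqref{back} holds with $a=\gamma$.

By Theorem \ref{fail}, for every $k\ge1$ and $\rho\ge1$ there is a compact subset of $\cA(0)$ on which the optimal recovery of \cite{GHM} is not a contraction metric, for any sufficiently dense $\rho$-uniform set $X\subset\Omega$.

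\emph{The iterated scheme.} Let $0\le\mu<(3-\sqrt5)/2$, and let $\chi$ be supported in the same $\Omega$ and equal to one near $\cA(0)\cup\Gamma$. A bounded forward orbit outside $\Gamma$ would converge to $\Gamma$, which is repelling. Hence $\cN=\Gamma$. Theorem \ref{main} applies to every compact subset of $Z_1\setminus\Gamma$, on both sides of the cycle.

Let $W$ be a small open neighbourhood of $\Gamma$ with $\overline W\subset Z_1$. By hyperbolicity, a point at small distance $\delta$ from $\Gamma$ leaves $W$ within time $c\log(1/\delta)$. Apply Theorem \ref{growth} with $K_0=Z_1\setminus W$. It gives $c_3>0$ such that, for small $\eta$, $h_X\le\eta$ and $m$ as in that theorem, $S_m$ passes on every $(\eta,d)$-bounded triangulation in $Z_1$ that keeps distance $\eta^{c_3}$ from $\Gamma$.

\section{Conclusion}
The assumption in \cite{GHM} that the collocation domain lies in a basin cannot simply be deleted: collocation beyond the basin can destroy the contraction property well inside it. After a cut-off and a shift, repeated collocation with one matrix needs no assumption on the dynamics in the domain. Where the cut-off equals one, its output eventually passes the CPA verification on every compact set that avoids the exceptional set. With a suitable cut-off, the method succeeds whenever a contraction metric exists.

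Our estimates assume exact arithmetic, the thresholds are not explicit, and the order proved for the iteration is lower than that for a single solve. We have not studied the practical choice of the shift and the number of steps. As in \cite{GHM}, conclusions about a basin also require a positively invariant set inside the verified region.

\end{document}
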